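\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{frontmatter}

\title{A Short Convergence Proof for the Multiplicative Algorithm for $D$-Optimal Allocation in Regression Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This article concerns the multiplicative algorithm for $D$-optimal allocation in a regression experiment. Gao, Chan, Ng and Lu bounded the gain at each step from below by a Kullback--Leibler divergence, and proved that the weights converge to the optimal allocation when the information matrices are linearly independent. We derive both results from a single inequality, which is Jensen's inequality for the logarithm written in a basis that diagonalizes two matrices. Applied to two consecutive iterates it gives monotonicity, and applied to an optimal allocation and an iterate it gives convergence. The same proof shows that the weights converge without linear independence, and it gives an explicit error bound.
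\end{abstract}

\end{frontmatter}

\section{Introduction}

The precision of a regression analysis depends on where the observations are taken. An experimenter who can choose the values of the covariates therefore has to decide how to spread a limited number of units over the available conditions.

Let the response follow the model
\begin{equation}
Y=\mu(\bx,\bbeta)+\sigma\epsilon, \label{model}
\end{equation}
with an unknown parameter $\bbeta\in\mathbb{R}^p$ and an error $\epsilon$ of mean zero and variance one. There are $N$ units and $k$ conditions $\bx_1,\ldots,\bx_k$, and a proportion $w_l$ of the units is observed at $\bx_l$. The allocation $\bw=(w_1,\ldots,w_k)'$ is $D$-optimal if it maximizes the determinant of the Fisher information matrix.

A standard way to compute such an allocation is the multiplicative algorithm of Titterington (1976) and Silvey, Titterington and Torsney (1978). Its monotonicity goes back to Titterington (1976). Yu (2010a) proved monotonicity for a large class of criteria by means of auxiliary variables, and Zhao (2025) shortened that proof with a matrix Cauchy--Schwarz inequality. Yu (2010b), following Dette, Pepelyshev and Zhigljavsky (2008), gave a proof for the $D$-criterion from the Cauchy--Binet formula. Monotonicity does not by itself give optimality in the limit, since the algorithm can have non-optimal fixed points on the boundary of the simplex. Yu (2010a) excluded them as accumulation points by a separate argument. Gao, Chan, Ng and Lu (2013) gave an entropy bound for the gain at each step and proved convergence of the weights under a linear independence condition. Later, Cohen et al.\ (2019) and Zhao (2022) obtained error bounds of order $1/h$ for the average of $h$ iterates. Chu and Li (2026) obtained such a bound for the last iterate, for information matrices of rank one, through a Hessian bound, convex conjugacy and mirror descent.

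Our aim is a short, self-contained proof of the main results of Gao et al.\ (2013), namely their Theorems 2 and 3. We show that one elementary inequality (Lemma 2 below) yields both monotonicity and convergence, so that the boundary needs no separate treatment.

The two ingredients have close antecedents. The first is to follow the Kullback--Leibler divergence between an optimum and the iterates, and then to take that optimum to be an accumulation point. This is the method of Csisz\'ar and Tusn\'ady (1984), also used by Iusem (1992), for the iteration of Cover (1984), to which the present algorithm reduces when the information matrices are diagonal. The second is Lemma 2 itself. For matrices of rank one it is a form of the generalized Hadamard inequality (see Carlen and Cordero-Erausquin, 2009), and it also follows from the entropic independence of determinantal measures (Anari et al., 2022). The closest use of such an inequality known to us is by Padmanabhan (2026). She proves that the related iteration for Lewis weights contracts the divergence from its fixed point, and she connects this with entropic independence. The contraction factor there tends to one in the limit that corresponds to $D$-optimality. None of these results is assumed in our proof.

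Section 2 sets out the notation and the criterion. Section 3 states the algorithm and the two theorems, and compares the proof with earlier ones. Section 4 contains concluding remarks, and the complete proofs are in the Appendix.

\section{Model and Optimal Criterion}

\subsection{Model and Notations}

We take the Fisher information matrix for (\ref{model}) to have the form
\begin{equation}
\bSigma(\bw)=w_1\bA_1+\cdots+w_k\bA_k, \label{info}
\end{equation}
where $\bA_1,\ldots,\bA_k$ are symmetric nonnegative definite $p\times p$ matrices of any rank. The factor $N$ is absorbed in them, so that $\bA_l=N\bx_l\bx_l'/\sigma^2$ in the normal linear model. We assume only that $\bA_1+\cdots+\bA_k$ is nonsingular. Without this, every allocation has determinant zero and the algorithm is not defined.

Let $\Omega$ be the set of probability vectors $\bw$ for which $\bSigma(\bw)$ is nonsingular. Zero weights are allowed in $\Omega$. For $\bw\in\Omega$ put
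\[
S(\bw)=\log|\bSigma(\bw)|,\qquad r_l(\bw)=\frac{\trace(\bA_l\bSigma^{-1}(\bw))}{p}.
\]
Then $r_l(\bw)>0$ unless $\bA_l=0$, and (\ref{info}) gives
\begin{equation}
\sum_{l=1}^k w_l\,r_l(\bw)=1. \label{one}
\end{equation}
For probability vectors $\bw$ and $\bu$ such that $u_l>0$ whenever $w_l>0$, the Kullback--Leibler divergence is
\[
K(\bw,\bu)=\sum_{l=1}^k w_l\log\frac{w_l}{u_l}.
\]
In every sum, a term is omitted when the coefficient of its logarithm is zero.

\subsection{Optimal Criterion}

The continuous function $|\bSigma(\bw)|$ attains a positive maximum on the compact set of all probability vectors. Its maximizers are the $D$-optimal allocations. They belong to $\Omega$, and we write $S^*$ for the value of $S$ at any of them.

\section{Computational Algorithm and Its Convergence}

\subsection{Algorithm for $D$-optimal allocation}

For $\bw\in\Omega$, let $T(\bw)$ be the vector with entries $w_l\,r_l(\bw)$. It is a probability vector by (\ref{one}). Passing from $\bw$ to $T(\bw)$ multiplies each nonzero term of (\ref{info}) by a positive number, which keeps the sum positive definite. Hence $T$ maps $\Omega$ into $\Omega$.

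\medskip
\noindent\underline{\bf Multiplicative algorithm}
\begin{itemize}
\item[{\bf 1.}] Start from a probability vector $\bw^{(0)}$ with positive entries, for example $(1/k,\ldots,1/k)'$.
\item[{\bf 2.}] For $h=1,2,\ldots$, compute $\bw^{(h)}=T(\bw^{(h-1)})$, that is,
\begin{equation}
w_l^{(h)}=w_l^{(h-1)}\,\frac{\trace(\bA_l\bSigma^{-1}(\bw^{(h-1)}))}{p},\qquad l=1,\ldots,k. \label{alg}
\end{equation}
\end{itemize}

The first result is Theorem 2 of Gao et al.\ (2013).

\medskip
\noindent{\bf Theorem 1.} For every $h\geq1$, the iterates (\ref{alg}) satisfy
\[
S(\bw^{(h)})-S(\bw^{(h-1)})\geq p\sum_{l=1}^k w_l^{(h)}\log\frac{w_l^{(h)}}{w_l^{(h-1)}}
\geq\frac p2\left[\sum_{l=1}^k|w_l^{(h)}-w_l^{(h-1)}|\right]^2.
\]
Moreover, $\bw^{(h)}-\bw^{(h-1)}\to0$.

\medskip
The second result contains their Theorem 3, which is the convergence statement for linearly independent matrices and the uniform start.

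\medskip
\noindent{\bf Theorem 2.} The sequence $\{\bw^{(h)}\}$ converges to a $D$-optimal allocation. If $\bA_1,\ldots,\bA_k$ are linearly independent, this is the only $D$-optimal allocation. For the uniform start, with or without independence,
\begin{equation}
0\leq S^*-S(\bw^{(h)})\leq\frac{p\log k}{h+1},\qquad h\geq0. \label{rate}
\end{equation}

Linear independence necessarily fails when $k>p(p+1)/2$, as it does on a fine grid of conditions. The optimal allocation may then not be unique, and Theorem 2 shows that the weights still have a limit.

\subsection{Comparison with earlier proofs}

Gao et al.\ (2013) obtain monotonicity from the Hessian of $S$ in the variables $\log w_l$. For convergence they split the simplex into its faces, and use the Kuhn--Tucker conditions and strict concavity to allow at most one accumulation point on each face. They then apply a lemma on sequences with vanishing increments, and identify the limit by the equivalence theorem of Kiefer and Wolfowitz (1960).

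The shortest alternative that we can assemble from the literature has three separate parts. The Cauchy--Binet argument of Yu (2010b) gives the first inequality of Theorem 1. The global convergence theorem of Yu (2010a), or in rank one the error bound of Chu and Li (2026), shows that accumulation points are optimal. Uniqueness of the optimum then gives convergence in the independent case.

In the Appendix, all three parts are replaced by two substitutions in
\[
S(\bu)-S(\bw)\leq p\sum_{l=1}^k u_l\,r_l(\bu)\log\frac{r_l(\bw)}{r_l(\bu)}.
\]
Taking $\bw=T(\bu)$ gives Theorem 1, and taking $\bu$ optimal gives Theorem 2. The determinant is never differentiated or expanded, and the equivalence theorem is not used. Uniqueness plays no part in the proof of convergence.

\section{Concluding Remarks}

The monotonicity of the multiplicative algorithm, the convergence of its weights and the error bound (\ref{rate}) all follow from one comparison between two allocations. The only matrix theorem required is that two positive definite matrices can be diagonalized simultaneously, so the ranks of the $\bA_l$ and any linear relations among them do not matter. The argument is specific to the determinant. We make no claim about the algorithm for $A$-optimality whose convergence Gao et al.\ (2013) conjectured.

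\section*{Appendix: Proof of Theorem 1 and Theorem 2}

The first lemma is Pinsker's classical inequality. We include a standard proof for completeness.

\medskip
\noindent{\bf Lemma 1.} Whenever $K(\bw,\bu)$ is defined, $K(\bw,\bu)\geq\frac12\big(\sum_l|w_l-u_l|\big)^2$.

\medskip
\noindent{\bf Proof.} Discard the indices with $u_l=0$. Put $\bdelta=\bw-\bu$ and $f(t)=K(\bu+t\bdelta,\bu)$. Then $f$ is continuous on $[0,1]$ and $f(0)=f'(0)=0$. For $0\leq t<1$,
\[
f''(t)=\sum_l\frac{\delta_l^2}{u_l+t\delta_l}\geq\Big(\sum_l|\delta_l|\Big)^2
\]
by the Cauchy--Schwarz inequality, since the denominators sum to one. Integrating twice gives the bound for $f(1)$. \hfill$\square$

\medskip
\noindent{\bf Lemma 2.} For all $\bu,\bw\in\Omega$,
\begin{equation}
S(\bu)-S(\bw)\leq p\sum_{l=1}^k u_l\,r_l(\bu)\log\frac{r_l(\bw)}{r_l(\bu)}. \label{key}
\end{equation}

\noindent{\bf Proof.} Choose a nonsingular matrix $\bV=(\bv_1,\ldots,\bv_p)$ such that
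\[
\bV'\bSigma(\bu)\bV=\bI,\qquad \bV'\bSigma(\bw)\bV=\diag(1/\lambda_1,\ldots,1/\lambda_p),\qquad\lambda_i>0.
\]
Then $\bSigma^{-1}(\bu)=\sum_i\bv_i\bv_i'$ and $\bSigma^{-1}(\bw)=\sum_i\lambda_i\bv_i\bv_i'$. The numbers $a_{li}=\bv_i'\bA_l\bv_i\geq0$ therefore satisfy
\[
\sum_l u_la_{li}=1,\qquad \sum_i a_{li}=p\,r_l(\bu),\qquad \sum_i a_{li}\lambda_i=p\,r_l(\bw).
\]
By Jensen's inequality for the logarithm, applied for each $l$ with $\bA_l\neq0$,
\begin{align*}
S(\bu)-S(\bw)=\sum_i\log\lambda_i&=\sum_l u_l\sum_i a_{li}\log\lambda_i\\
&\leq\sum_l u_l\Big(\sum_i a_{li}\Big)\log\frac{\sum_i a_{li}\lambda_i}{\sum_i a_{li}},
\end{align*}
which is (\ref{key}). \hfill$\square$

\medskip
\noindent{\bf Proof of Theorem 1:} Let $\bu\in\Omega$ and take $\bw=T(\bu)$ in (\ref{key}). Since $u_l\,r_l(\bu)=w_l$, we get
\[
S(\bu)-S(\bw)\leq p\sum_l w_l\log r_l(\bw)-p\,K(\bw,\bu).
\]
The sum is at most $\sum_l w_l\,(r_l(\bw)-1)$, which is zero by (\ref{one}). Hence
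\begin{equation}
S(T(\bu))-S(\bu)\geq p\,K(T(\bu),\bu)\qquad\mbox{for every }\bu\in\Omega. \label{ascent}
\end{equation}
With $\bu=\bw^{(h-1)}$, this and Lemma 1 give the two inequalities. The sequence $S(\bw^{(h)})$ is thus nondecreasing and bounded above by $S^*$. Its increments tend to zero, and so $\bw^{(h)}-\bw^{(h-1)}\to0$. \hfill$\square$

\medskip
\noindent{\bf Proof of Theorem 2:} Let $\bu$ be any $D$-optimal allocation. The left side of (\ref{ascent}) cannot be positive, so $T(\bu)=\bu$ by Lemma 1. Thus $r_l(\bu)=1$ whenever $u_l>0$. For these $l$ we have $\bA_l\neq0$, and hence $w_l^{(h)}>0$ for all $h$. Taking $\bw=\bw^{(h)}$ in (\ref{key}) now gives
\begin{equation}
0\leq\frac{S^*-S(\bw^{(h)})}{p}\leq\sum_l u_l\log\frac{w_l^{(h+1)}}{w_l^{(h)}}
=K(\bu,\bw^{(h)})-K(\bu,\bw^{(h+1)}). \label{descent}
\end{equation}
So the nonnegative sequence $K(\bu,\bw^{(h)})$ is nonincreasing for every optimal $\bu$. Its successive differences tend to zero, and therefore $S(\bw^{(h)})\to S^*$.

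By compactness, some subsequence of $\{\bw^{(h)}\}$ has a limit $\bw^*$, and $\bw^*$ is $D$-optimal because the determinant is continuous. We may therefore take $\bu=\bw^*$. The sequence $K(\bw^*,\bw^{(h)})$ is nonincreasing and tends to zero along the subsequence, so it tends to zero. Lemma 1 gives $\bw^{(h)}\to\bw^*$.

For the error bound, sum (\ref{descent}) over the steps $0,\ldots,h$ and use Theorem 1:
\[
(h+1)\big[S^*-S(\bw^{(h)})\big]\leq p\,K(\bu,\bw^{(0)}).
\]
For the uniform start, $K(\bu,\bw^{(0)})=\sum_l u_l\log(ku_l)\leq\log k$, which proves (\ref{rate}).

Finally, let $\bu$ and $\bw$ both be $D$-optimal, with $\lambda_i$ as in the proof of Lemma 2. Then $\prod_i\lambda_i=1$, and
\[
1\geq\frac{|\bSigma((\bu+\bw)/2)|}{|\bSigma(\bw)|}=\prod_i\frac{1+\lambda_i}{2}\geq\prod_i\sqrt{\lambda_i}=1.
\]
This forces every $\lambda_i$ to equal one, so $\bSigma(\bu)=\bSigma(\bw)$. If the $\bA_l$ are linearly independent, it follows that $\bu=\bw$. \hfill$\square$

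\section*{References}

\begin{enumerate}
\item N. Anari, V. Jain, F. Koehler, H.T. Pham, T.-D. Vuong, Entropic independence: optimal mixing of down-up random walks, Proceedings of the 54th ACM Symposium on Theory of Computing, 2022.

\item E.A. Carlen, D. Cordero-Erausquin, Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities, Geometric and Functional Analysis 19 (2009) 373--405.

\item C.-N. Chu, Y.-H. Li, Multiplicative gradient method for log-homogeneous optimization: a unified mirror-descent framework, arXiv:2610.16335, 2026.

\item M.B. Cohen, B. Cousins, Y.T. Lee, X. Yang, A near-optimal algorithm for approximating the John ellipsoid, arXiv:1905.11580, 2019.

\item T.M. Cover, An algorithm for maximizing expected log investment return, IEEE Transactions on Information Theory 30 (1984) 369--373.

\item I. Csisz\'ar, G. Tusn\'ady, Information geometry and alternating minimization procedures, Statistics and Decisions, Supplement 1 (1984) 205--237.

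\item H. Dette, A. Pepelyshev, A. Zhigljavsky, Improving updating rules in multiplicative algorithms for computing $D$-optimal designs, Computational Statistics and Data Analysis 53 (2008) 312--320.

\item W. Gao, P.S. Chan, H.K.T. Ng, X. Lu, Efficient computational algorithm for optimal allocation in regression models, arXiv:1301.0877, 2013.

\item A.N. Iusem, A short convergence proof of the EM algorithm for a specific Poisson model, Brazilian Journal of Probability and Statistics 6 (1992) 57--67.

\item J. Kiefer, J. Wolfowitz, The equivalence of two extremum problems, Canadian Journal of Mathematics 12 (1960) 363--366.

\item S. Padmanabhan, Computing Lewis weights to high precision by fixed-point iteration, arXiv:2609.04338, 2026.

\item S.D. Silvey, D.M. Titterington, B. Torsney, An algorithm for optimal designs on a finite design space, Communications in Statistics, Theory and Methods 7 (1978) 1379--1389.

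\item D.M. Titterington, Algorithms for computing $D$-optimal design on finite design spaces, Proceedings of the 1976 Conference on Information Science and Systems, Johns Hopkins University (1976) 213--216.

\item Y. Yu, Monotonic convergence of a general algorithm for computing optimal designs, Annals of Statistics 38 (2010a) 1593--1606.

\item Y. Yu, On a multiplicative algorithm for computing Bayesian $D$-optimal designs, arXiv:1005.2355, 2010b.

\item R. Zhao, The generalized multiplicative gradient method for a class of convex optimization problems over symmetric cones, arXiv:2207.13198, 2022 (revised 2026).

\item R. Zhao, An optimization perspective on the monotonicity of the multiplicative algorithm for optimal experimental design, arXiv:2508.07074, 2025.
\end{enumerate}

\end{document}
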